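# The Capacity of Self-Improving Representations: How Many Dimensions Survive Iterated kNN-Pretraining?

Claude

*Autonomous unpublished manuscript*

## Abstract

kNN-Pretraining builds training examples from sentences that are close in a learned representation. It has been proposed to repeat this procedure, with each trained model supplying the next representation. We ask how many dimensions such a loop can sustain, and answer for cosine retrieval and a deep linear learner on a large isotropic corpus. Suppose that every sentence is paired with its $k$ nearest neighbors among $n$, and that the representation is read from the last layer. Then, at any width and from almost every start, at most
$$2\log_2(n/k)-\log_2\ln(n/k)+O(1)$$
dimensions survive, and the others decay doubly exponentially. The bound is attained on an open set of starts. Reading from layer $\ell$ of $L$ changes the base of the logarithm to $2\ell/L$, so the capacity diverges at the middle layer. Below the middle layer the behavior reverses: every sufficiently wide full-rank representation converges to its whitening.

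## 1 Introduction

What a language model learns from a corpus depends on which sentences share a training example. Levine et al. (2022) turned this into a design principle. Their *kNN-Pretraining* places a sentence in context with its nearest neighbors, under the cosine similarity of a sentence representation. They also suggested a route to *self-improving representations*: retrieve again with the trained model, retrain, and repeat.

In this paper we ask whether this loop has a capacity. *How many dimensions of a representation can it keep alive?*

Two effects compete. If the representation has few important directions, neighbors agree closely along all of them. The trained model then predicts these directions about equally well, and the next representation is more balanced. If there are many, a finite corpus cannot supply neighbors that agree along all of them. Retrieval favors the directions that are already strong, and training can amplify this preference.

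We locate the boundary between these regimes. It depends on the retrieved fraction $u=k/n$ and on the layer that supplies the representation, and not on the width. With ten neighbors among $10^8$ sentences, a whitened last-layer representation is stable in our model up to dimension $43$, and unstable from dimension $44$ on.

### 1.1 Retrieval loops appear in several training schemes

Borgeaud et al. (2022) and Shi et al. (2024) pretrain on related texts chosen by a fixed retriever. Other methods close the loop. Tran et al. (2020) alternate between mining sentence pairs and training on them. In vision, Dwibedi et al. (2021) and Koohpayegani et al. (2021) draw training targets from nearest neighbors in the representation being learned.

The closest theory concerns dimensional collapse in linear self-supervised models (Tian et al., 2021; Wang et al., 2021; Jing et al., 2022). We follow these works in studying a linear learner through its spectrum. They fix the distribution of training pairs, and trace collapse to augmentation strength or regularization. Mobahi et al. (2020) and Wu et al. (2026) study repeated training on a model's own predictions, and show that it progressively discards signal.

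In our setting every target is a real sentence, and only the pairing depends on the previous model. We know of no earlier bound on the dimension that survives this feedback.

### 1.2 Solving the loop

Our main contributions are:

- We compute the mean retrieved neighbor exactly, for an arbitrary linear representation.
- We determine the capacity of the loop up to an additive constant, and give the exact threshold for local stability.
- We establish a transition at the middle layer, between collapse and convergence to whitening. Whitening is known empirically to improve sentence similarity scores (Su et al., 2021).

## 2 Theoretical analysis: The capacity of iterated kNN-Pretraining

Section 2.1 defines one cycle, section 2.2 defines what survives, and section 2.3 states the results.

### 2.1 The analyzed retrieval and training cycle

A sentence is a feature vector $x\sim\mathcal N(0,I_d)$. A representation is a linear map $x\mapsto Wx$. Retrieval sees it only through $M=W^\top W$, up to scale, via the cosine similarity
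$$\frac{x^\top My}{\sqrt{x^\top Mx}\,\sqrt{y^\top My}} .$$

**Retrieval.** We work in the large corpus limit with $u=k/n\in(0,1/8]$ fixed. The neighbor $y$ of an anchor $x$ is thus a random sentence conditioned to lie in the fraction $u$ most similar to $x$.

**Training.** A depth-$L$, width-$d$ linear network predicts the neighbor from the anchor under squared loss. Its optimal end-to-end map is
$$W_L\cdots W_1=A(M):=\mathbb E[yx^\top].$$
We take a factorization of least $\sum_i\|W_i\|_F^2$, as selected by vanishing weight decay.

**The next representation** is the output of layer $\ell$. Minimality under changes of basis between consecutive layers gives $W_{i+1}^\top W_{i+1}=W_iW_i^\top$, the balancedness condition of Arora et al. (2018). By induction, $(W_\ell\cdots W_1)^\top(W_\ell\cdots W_1)=(W_1^\top W_1)^\ell$. Proposition 1 below shows that $A(M)$ is symmetric positive semidefinite. One cycle is therefore
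$$M_{\tau+1}=A(M_\tau)^{p},\qquad p:=2\ell/L\in(0,2].\tag{1}$$

Cosine retrieval depends only on directions. Any rotation-invariant feature law with finite variance and no atom at zero gives the same cycle, up to scale.

### 2.2 A measure for what survives

Let $m_1(M)\ge\dots\ge m_d(M)$ be the eigenvalues of $M$, and set $m_{d+1}=0$. The *surviving dimension* of a start $M_0$ is
$$\dim_\infty(M_0):=\min\{r:\ m_{r+1}(M_\tau)/m_1(M_\tau)\to0\}.$$
A *rank-$r$ whitening* is a positive multiple of an orthogonal projection of rank $r\ge2$. By symmetry, it is a fixed point of eq. 1 up to scale. Convergence below always refers to $M_\tau/m_1(M_\tau)$.

Let $\alpha_r$ be the angular radius of a cap covering a fraction $u$ of the unit sphere in $\mathbb R^r$. This is the retrieval angle of a rank-$r$ whitening. Set
$$s_r:=\sin^2\alpha_r,\qquad \theta_r:=\frac{r}{r+2}\,s_r,\qquad r^*:=\sup\{r\ge2:\ p\,\theta_r<1\}.$$
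The sequence $\theta_r$ increases to $1$. Hence $r^*=\infty$ for $p\le1$. For $p>1$, appendix B shows that
$$r^*=2\log_p(1/u)-\log_p\ln(1/u)+O_p(1).\tag{2}$$

### 2.3 Collapse above the middle layer, whitening below it

The analysis rests on an exact description of retrieval.

**Proposition 1.** (Proof in appendix A.) *For every $M\succ0$ and $x\neq0$ there are $\gamma,h>0$ such that*
$$\mathbb E[y\mid x]=h\,\frac{Bx}{\|Bx\|},\qquad B=\gamma M(I+\gamma M)^{-1}.$$
*Both depend on $x$ only through its squared coordinates in an eigenbasis of $M$. The eigenvalues $b_1\ge\dots\ge b_d$ of $B$ satisfy*
$$1-b_r\ge s_r\qquad(2\le r\le d).\tag{3}$$

The mean neighbor is thus a shrunken copy of the anchor, rescaled to length $h$. Eq. 3 limits how many directions can escape the shrinkage. The following theorem shows that repeated cycles remove the others.

**Theorem 1.** (Proof in appendix B.) *There are absolute constants $C_0,r_0$ with the following property. Suppose that $r\ge r_0$ and $\Lambda:=p(s_r-C_0/r)>1$. Then for every $d>r$ and every $M_0\succ0$ with $m_r(M_0)>m_{r+1}(M_0)$, the leading $r$-dimensional eigenspace never changes, and*
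$$\frac{m_{r+1}(M_\tau)}{m_r(M_\tau)}\le\left(\frac{m_{r+1}(M_0)}{m_r(M_0)}\right)^{\Lambda^\tau}.$$
*In particular, if $\ell>L/2$, every $M_0\succ0$ with distinct eigenvalues satisfies*
$$\dim_\infty(M_0)\le r^*+O_p(1).$$

The next theorem shows that this bound is tight.

**Theorem 2.** (Proof in appendix C.) *Let $2\le r\le d$.*

1. *Suppose that $p\theta_r<1$, and that $p>1$ or $r=d$. Then every $M_0\succ0$ sufficiently close to a rank-$r$ whitening converges to the whitening of its leading $r$ directions.*
2. *Suppose that $p\theta_r>1$. Then a trajectory can converge to a rank-$r$ whitening only if its leading $r$ eigenvalues are exactly equal from some cycle on.*

*In particular, if $\ell>L/2$, then $\dim_\infty=\min\{d,r^*\}$ on a nonempty open set of starts.*

Below the middle layer, the loop removes any initial anisotropy.

**Theorem 3.** (Proof in appendix D.) *Let $\ell<L/2$. There is $d_0$, depending only on $p$, such that for $d\ge d_0$ every $M_0\succ0$ converges geometrically to the full-rank whitening.*

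**Proof sketch.** The neighbors of an anchor form an elliptic cone, whose Gaussian mean lies on its axis. Computing the axis gives proposition 1. Eq. 3 follows by comparing the cone with a round one, in the spirit of Shannon's (1959) cone bounds.

A small difference between $\ln m_i$ and $\ln m_j$ is multiplied by about $1-b_i$ in retrieval, and by $p$ in training. By eq. 3, the product exceeds one beyond position $r^*$.

The difficulty is that $\gamma$, $h$ and $\|Bx\|$ depend on the anchor, and need not concentrate. Their effect must also be bounded in proportion to the spectral gap, which can be arbitrarily small. We handle both issues with an exact derivative formula and Gaussian integration by parts.

## 3 Consequences for kNN based example design

**More data adds little capacity.** For last-layer representations, doubling the corpus at fixed $k$ adds about two dimensions. Moving the retrieval embedding toward the middle layer changes the coefficient of the logarithm instead.

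**The threshold is an angle.** For $p=2$, the condition $p\theta_r<1$ reads
$$\cos^2\alpha_r>\tfrac12-\tfrac1r .$$
Neighbors must therefore lie within about $45^\circ$ of their anchor. The cap at this critical angle has measure about $1.07\cdot10^{-7}$ for $r=43$, and $0.75\cdot10^{-7}$ for $r=44$. This gives $r^*=43$ at $u=10^{-7}$.

**Anisotropic features do not prevent collapse.** Let the features be Gaussian with principal variances $v_1\ge\dots\ge v_d>0$, and let the first retrieval use the raw features. In whitened coordinates the cycle becomes $m_l\mapsto v_la_l^p$, where $a_l$ are the diagonal entries of $A(M)$. The factors $v_l$ can only widen the gap in theorem 1, so its conclusion still holds.

## 4 Discussion

In the analyzed model, self-improvement has a precise meaning: the loop equalizes the directions that it keeps. Above the middle layer it can keep only logarithmically many. This concerns repeated cycles, and is consistent with the gains that Levine et al. (2022) observed after one.

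Our theorems are about linear learners in the large corpus limit, and we have not tested them on Transformers. The constants in theorem 1 are large, so the figure $43$ comes from the exact local criterion of theorem 2. We do not prove that every trajectory converges when $p>1$, and at $p=1$ we prove only local convergence.

## A The cone of neighbors

Throughout, $M=\mathrm{diag}(m_1,\dots,m_d)$ with $m_1\ge\dots\ge m_d>0$, and $z_l=x_l^2$. The letter $C$ denotes absolute constants, except in appendix C.

### A.1 Proof of proposition 1

Since $u<1/2$, the cosine threshold $c$ for the anchor $x$ lies in $(0,1)$. For $\gamma>0$ and $t\ge0$ define
$$q_l=\gamma m_l,\qquad b_l=\frac{q_l}{1+q_l},\qquad f_t(q)=\frac{q^2}{(1+q)(1+tq)},\qquad S_t=\sum_lz_lf_t(q_l).$$
Note that $S_1=\|Bx\|^2$. Choose $\gamma$ by $\sum_l z_lm_lb_l=c^2\sum_l z_lm_l$. This is an increasing bijection between $\gamma\in(0,\infty)$ and $c\in(0,1)$.

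With $Q=\gamma M$ we have $S_0=x^\top QBx=c^2x^\top Qx$. The neighbor set is therefore
$$\{y:\ y^\top Ky\le0,\ x^\top Qy\ge0\},\qquad K=Q-\frac{Qxx^\top Q}{S_0}.$$
We have $KBx=Q(B-I)x=-Bx$. By interlacing, the other eigenvalues $\kappa_1\ge\dots\ge\kappa_{d-1}$ of $K$ satisfy
$$\kappa_l\ge q_{l+1}>0.\tag{4}$$
The matrix determinant lemma gives $\det(I+tK)=(1-t)\det(I+tQ)S_t/S_0$. Hence
$$P(t):=\prod_{l<d}(1+t\kappa_l)=\det(I+tQ)\,\frac{S_t}{S_0}.\tag{5}$$

Let $\xi_0,\dots,\xi_{d-1}$ be the coordinates of $y$ in an orthonormal eigenbasis of $K$ whose first vector is $Bx/\|Bx\|$. The neighbor set is $\{\xi_0\ge R\}$, where $R=(\sum_l\kappa_l\xi_l^2)^{1/2}$. Sign symmetry in $\xi_1,\dots,\xi_{d-1}$ puts its mean on the $\xi_0$ axis, which proves the formula for $\mathbb E[y\mid x]$.

For fixed $R\ge0$ we have
$$\Pr(\xi_0\ge R)=\frac1\pi\int_0^{\pi/2}e^{-R^2/(2\sin^2\phi)}d\phi,\qquad \mathbb E[\xi_0\mathbf 1_{\xi_0\ge R}]=\frac{e^{-R^2/2}}{\sqrt{2\pi}} .$$
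The first identity is due to Craig (1991). We average both over $R$, as in Simon and Alouini (1998), using $\mathbb Ee^{-tR^2/2}=P(t)^{-1/2}$:
$$u=\frac1\pi\int_0^{\pi/2}P(\sin^{-2}\phi)^{-1/2}d\phi,\qquad uh=(2\pi P(1))^{-1/2}.\tag{6}$$
These equations determine $\gamma$ and $h$ from $z$.

Finally, eq. 4 shows that the neighbor set lies inside $\{\xi_0\ge(q_r\sum_{1\le l<r}\xi_l^2)^{1/2}\}$. This is a round cone in $r$ coordinates, and its half-angle has squared cosine $b_r$. Its measure is at least $u$, so $b_r\le\cos^2\alpha_r$. ∎

It follows that $A(M)$ is diagonal, with entries
$$a_l=\mathbb E[z_lg_l]>0,\qquad g_l:=\frac{hb_l}{\sqrt{S_1}}.$$
By Cauchy–Schwarz, $uh\le\sqrt{u/2}$. In particular, $h$ is bounded.

### A.2 Dependence on the anchor

Let $\langle\cdot\rangle_t$ denote the average over $l$ with weights $z_lf_t(q_l)/S_t$, and let $\sigma_t(I)$ be the total weight of an index set $I$. We use two properties of $f_t$:

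**(F1)** $\dfrac{d\ln f_t}{d\ln q}=\dfrac1{1+q}+\dfrac1{1+tq}\in(0,2]$.

**(F2)** For $t'>t$, the ratio $f_{t'}/f_t$ decreases in $q$. By Chebyshev's association inequality, $\langle b\rangle_t$ and $\sigma_t(\{1,\dots,i\})$ are nonincreasing in $t$.

A bar denotes the average over $t=\sin^{-2}\phi\ge1$, where $\phi$ has density proportional to the integrand in eq. 6. Differentiating eq. 5 at fixed $z$ gives
$$Y_t:=\frac{\partial\ln P(t)}{\partial\ln\gamma}=\frac{tP'(t)}{P(t)}+\langle b\rangle_0-\langle b\rangle_t .$$

**Lemma 1.** *Let $\partial=\sum_lc_l\,\partial/\partial z_l$, taken at fixed $u$, and let $X_t=\sum_lc_lf_t(q_l)/S_t$. Then*
$$\partial\ln\gamma=\frac{X_0-\bar X}{\bar Y},\qquad \partial\ln h=\tfrac12\big(\lambda\bar X+(1-\lambda)X_0-X_1\big),$$
$$\partial\ln g_j=\partial\ln h-\tfrac12X_1+(\langle b\rangle_1-b_j)\,\partial\ln\gamma .$$
*Here $\lambda=Y_1/\bar Y\in(0,1]$, and $\bar Y\ge\max\{1/2,(j-1)b_j\}$ for every $j$. If all $X_t$ are nonnegative, then*
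$$|\partial\ln g_j|\le3\sup_tX_t,\qquad -\partial\ln g_j\le X_1+2\bar X+\frac{X_0}{j-1},\tag{7}$$
*where the second bound requires $j\ge2$.*

*Proof.* The function $tP'/P=\sum_l t\kappa_l/(1+t\kappa_l)$ increases in $t$. Together with (F2), this gives
$$\bar Y\ge Y_1\ge\sum_l\frac{\kappa_l}{1+\kappa_l}.$$
The last sum is at least $(j-1)b_j$ by eq. 4. It is also at least $1-1/P(1)=1-2\pi u^2h^2\ge1-\pi u\ge1/2$.

The quantities $X_t,Y_t$ are locally bounded, uniformly in $t$. We may therefore differentiate eq. 6, and $\gamma$ is $C^1$ by the implicit function theorem. The first equation gives $\bar X-X_0+\bar Y\partial\ln\gamma=0$. The second gives $\partial\ln h=-\frac12(X_1-X_0+Y_1\partial\ln\gamma)$. The formula for $g_j$ follows from $d\ln b_l/d\ln\gamma=1-b_l$.

Eq. 7 follows because $(\langle b\rangle_1-b_j)/\bar Y$ lies in $[-2,2]$ and is at least $-1/(j-1)$. ∎

### A.3 Comparing two directions

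For $i<j$ write
$$\mu=\frac{m_i}{m_j},\qquad \delta=1-\mu^{-2}\le\min\{1,2\ln\mu\},\qquad \rho=\frac{b_i}{b_j}=\frac{g_i}{g_j}.$$
Only $\rho$ depends on $x$. Integrating $d\ln b/d\ln q=1-b$ gives
$$\mu^{1-b_i}\le\rho\le\mu.\tag{8}$$
For $\partial_{ij}=\partial/\partial z_i-\partial/\partial z_j$, property (F1) gives
$$0\le X_t\le\delta f_t(q_i)/S_t.\tag{9}$$
Apply the rotation generator $x_j\partial_{x_i}-x_i\partial_{x_j}$ to $x_ix_jg_j$. The result has mean zero, so
$$\mathbb E[z_ig_j]-a_j=2\,\mathbb E[z_iz_jg_j\,\partial_{ij}\ln g_j].\tag{10}$$

## B Upper bound for the surviving dimension

We prove theorem 1 in three steps. We show that the gap below position $r$ widens, then that no stronger direction falls into it, and then we iterate. Lemmas 2 and 3 are proved in section B.1.

#### Step 1: The gap widens

Take $i=r<j$ and $N=z_1+\dots+z_r$. Eq. 9 gives $X_t\le\delta/N$. By eqs. 7 and 10, Cauchy–Schwarz, and lemma 2 with $v=z_j$,
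$$\big|\mathbb E[z_rg_j]-a_j\big|\le6\delta\,\mathbb E\Big[z_jg_j\frac{z_r}{N}\Big]\le\frac{48\,\delta}{r-10}\,a_j .\tag{11}$$
Eqs. 3 and 8 give $a_r\ge\mu^{s_r}\mathbb E[z_rg_j]$. Since $\delta\le\min\{1,2\ln\mu\}$, we obtain, for suitable absolute $C_0$ and $r_0$,
$$a_r/a_j\ge(m_r/m_j)^{s_r-C_0/r}\qquad(j>r\ge r_0).\tag{12}$$

#### Step 2: Stronger directions stay above the gap

Now take $i<j=r$. We show that $a_i\ge a_r$.

Since $\Lambda>1$ and $p\le2$, we have $s_r>1/2$. Eq. 3 then gives
$$1/\rho=1-(1-b_r)(1-1/\mu)\le1-\delta/4 ,$$
so $\mathbb E[z_ig_r]\le(1-\delta/4)a_i$.

Let $\chi=\sum_{l<r,\,l\ne i}z_l$. For $t\ge1$, (F2) gives $f_t(q_i)/f_t(q_r)\le\rho^2$. By eq. 9,
$$z_iX_0\le\delta,\qquad z_iX_t\le\delta\min\{1,\rho^2z_i/\chi\}\quad(t\ge1).$$
Eq. 10 and the second bound in eq. 7 now yield
$$\Big(1-\frac{2\delta}{r-1}\Big)a_r\le\Big(1-\frac\delta4\Big)a_i+6\delta\,\mathbb E\big[z_rg_r\min\{1,\rho^2z_i/\chi\}\big].\tag{13}$$
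Bound the minimum by $(\rho^2z_i/\chi)^{1/22}$. By Hölder's inequality, the last expectation is at most
$$\mathbb E[g_rz_r^2]^{11/22}\;\mathbb E[g_r\rho z_i]^{2/22}\;\mathbb E[g_rz_i^{-1/8}]^{8/22}\;\mathbb E[g_r/\chi]^{1/22}.$$
The second expectation equals $a_i$. By lemmas 2 and 3, the first and third are at most $Ca_i$, and the fourth is at most $Ca_i/r$.

The right side of eq. 13 is thus at most $(1-\delta/4+C\delta r^{-1/22})a_i$. Enlarging $r_0$ gives $a_r\le a_i$.

#### Step 3: Iterating and counting dimensions

Steps 1 and 2 give
$$\frac{\min_{i\le r}a_i^p}{\max_{j>r}a_j^p}\ge\Big(\frac{m_r}{m_{r+1}}\Big)^{\Lambda}.$$
The same $r$ coordinates therefore lead after the cycle, and induction proves the decay bound.

It remains to locate the thresholds. A cap of radius $\alpha<\pi/2$ has measure $c_r\int_0^\alpha\sin^{r-2}\phi\,d\phi$, with $c_r\asymp\sqrt r$. The integral lies between $\sin^{r-1}\alpha/(r-1)$ and $\sin^{r-1}\alpha/((r-1)\cos\alpha)$.

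Fix $p>1$ and $c\ge0$. For large $r$, the cap with $\sin^2\alpha=1/p+c/r$ thus has measure $\asymp_{p,c}p^{-r/2}r^{-1/2}$. The inequality $s_r>1/p+c/r$ holds exactly when this measure is below $u$. So it switches from false to true within $O_{p,c}(1)$ of the root of $p^{-r/2}r^{-1/2}=u$. That root is
$$2\log_p(1/u)-\log_p\ln(1/u)+O_p(1).$$
Taking $c=2/p$ proves eq. 2. Taking $c=C_0$ shows that the hypotheses on $r$ hold for all $r\ge r^*+O_p(1)$. ∎

### B.1 Lemmas for weighted moments

Assume $d\ge20$. For an index set $I$, put $N_I=\sum_{l\in I}z_l$ and $\partial_I=\sum_{l\in I}z_l\,\partial/\partial z_l$. For this derivative $X_t=\sigma_t(I)\in[0,1]$, so $|\partial_I\ln g_j|\le3$.

Let $v$ be $1$, or one of the $z_l$ with $l\notin I$. Gaussian integration by parts gives
$$\mathbb E[N_I^{\beta+1}g_jv]=\mathbb E\big[(|I|+2\beta+2\partial_I\ln g_j)\,N_I^\beta g_jv\big].\tag{14}$$
We use this for $\beta\ge-1/8$, and for $\beta\in\{-1,-2\}$ when $|I|\ge11$. For fixed $M$ we have $g_j=O(1/\|x\|)$, so in these cases the integrals converge and the boundary terms vanish.

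**Lemma 2.** *Let $\mathbb E'$ be expectation under the Gaussian law reweighted by $g_jv$. Then $\mathbb E'N_I\le|I|+6$. If $|I|=1$, then $\mathbb E'N_I^2\le63$. If $|I|\ge11$, then*
$$\mathbb E'N_I^{-1}\le(\mathbb E'N_I^{-2})^{1/2}\le\frac1{|I|-10}.$$

*Proof.* Apply eq. 14 with $\beta=0,1,-1,-2$, using $|2\partial_I\ln g_j|\le6$. ∎

The next lemma controls anchors that nearly vanish along a strong direction.

**Lemma 3.** *If $j\ge20$ and $i\le j$, then $\mathbb E[g_jz_i^{-1/8}]\le Ca_i$ and $\mathbb E[g_j]\le Ca_i$.*

*Proof.* The second bound follows from the first, since $1\le z_i^{-1/8}+z_i$ and $g_j\le g_i$.

Let $I$ be $\{1\}$ or $\{1,2\}$, and write $\sigma_t=\sigma_t(I)$. By (F2), $\sigma_0\ge\sigma_1\ge\bar\sigma$. For $t\ge1$ we have $f_1/t\le f_t\le f_1$, so $\sigma_t\ge\sigma_1/t$. The density of $\phi$ is increasing, so the average of $1/t=\sin^2\phi$ is at least $1/2$. Hence $\bar\sigma\ge\sigma_1/2$, and lemma 1 gives
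$$0\le b_j\,\partial_I\ln\gamma\le\tfrac1{19},\qquad \partial_I\ln h\ge-\tfrac14,\qquad \partial_I\ln g_j\ge-\tfrac34-\tfrac1{19}.\tag{15}$$

*Case $i\ge2$.* Let $\mathbb E'$ be weighted by $g_j$, and let $N=z_1+z_2$. Eq. 14 with $\beta=-1/8$, together with eq. 15, gives
$$\big(2-\tfrac14-\tfrac32-\tfrac2{19}\big)\,\mathbb E'N^{-1/8}\le\mathbb E'N^{7/8}\le C .$$
The coefficient on the left is positive. Next,
$$\sigma_t(\{i\})\le\min\{1,z_i/N\}\le(z_i/N)^{1/8}.$$
Eqs. 7 and 14, with $I=\{i\}$, therefore give
$$\tfrac34\,\mathbb E'z_i^{-1/8}\le\mathbb E'z_i^{7/8}+6\,\mathbb E'N^{-1/8}\le C.$$
By Jensen's inequality, $\mathbb E'z_i\ge1/C$. Thus $\mathbb E[g_jz_i^{-1/8}]\le C\,\mathbb E[g_jz_i]\le Ca_i$.

*Case $i=1$.* Define
$$w=hb_j\Big(\sum_{l\ge2}z_lb_l^2\Big)^{-1/2}\ge g_j.$$
The ratio $w/h$ depends on $z_1$ only through $\gamma$, and $d\ln(w/h)/d\ln\gamma\ge-b_j$. By eq. 15,
$$\partial_{\{1\}}\ln w\ge-\tfrac14-\tfrac1{19}\ge-\tfrac13 .$$
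So $z_1^{1/3}w$ is nondecreasing in $z_1$.

Fix the other coordinates and compare with the value at $z_1=1$. Since $\mathbb Ez_1^{-11/24}<\infty$, we obtain
$$\mathbb E[wz_1^{-1/8}]\le C\,\mathbb E[z_1^{1/3}w\,\mathbf 1_{z_1\ge1}].$$
With $\chi=z_2+\dots+z_{j-1}$ we have $w/g_1\le(1+z_1/\chi)^{1/2}$. The last integrand is therefore at most $z_1g_1(1+1/\chi)$. By lemma 2 with weight $g_1z_1$, its mean is at most $2a_1$. ∎

## C Lower bound for the surviving dimension

We prove theorem 2. Constants here may depend on $u$ and $d$.

Normalize $m_1=1$, and let $M\succ0$ tend to the projection on the first $r$ coordinates. Put $N=z_1+\dots+z_r$, and fix $x$ with $N>0$. The integral in eq. 6 is jointly continuous in $(\gamma,M)$ and strictly decreasing in $\gamma$. At the projection, $P(t)=(1+t\gamma)^{r-1}$. Hence
$$\gamma\to q:=\cot^2\alpha_r,\qquad b_i\to b:=\cos^2\alpha_r,\qquad g_i\to h_*/\sqrt N\quad(i\le r),$$
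where $h_*>0$ does not depend on $x$.

**The weak directions.** Near the limit, $g_i\le C/\sqrt N$ for $i\le r$. So $a_i\to a:=h_*\mathbb E[\sqrt N]/r$. For $j>r$, eq. 3 gives $b_j/b_r\le m_j/(m_rs_r)$, and hence $g_j\le Cm_j/\sqrt N$. Since $r\ge2$, this is integrable, and $a_j\le Cm_j$.

**The strong directions.** Take $i<j\le r$ with $\mu>1$; ties are preserved by symmetry. Apply lemma 1 to $\partial_{ij}$, and write $b(t)=tq/(1+tq)$. Then
$$\frac{X_t}{\ln\mu}\to\frac{2-b-b(t)}N,\qquad Y_t\to(r-1)\,b(t),\qquad\langle b\rangle_1-b_j\to0 .$$
The bounds $X_t/\ln\mu\le C/N$ and $Y_t\le d$ let us pass to the limit in the averages over $t$. Thus $\lambda\to b/\overline{b(t)}$, and lemma 1 gives
$$\frac{\partial_{ij}\ln h}{\ln\mu}\to0,\qquad\frac{\partial_{ij}\ln g_j}{\ln\mu}\to-\frac{s_r}N .$$
Also $(g_i-g_j)/\ln\mu\to s_rh_*/\sqrt N$.

By eq. 10,
$$a_i-a_j=\mathbb E[z_i(g_i-g_j)]+2\,\mathbb E[z_iz_jg_j\,\partial_{ij}\ln g_j].$$
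After division by $\ln\mu$, both integrands are dominated by $C\sqrt N$. Therefore
$$\frac{a_i-a_j}{\ln\mu}\to s_rh_*\,\mathbb E\Big[\frac{z_i}{N^{1/2}}-\frac{2z_iz_j}{N^{3/2}}\Big]=s_rh_*\,\mathbb E[\sqrt N]\Big(\frac1r-\frac2{r(r+2)}\Big)=a\,\theta_r .$$

**Conclusion.** Let $\Delta=\ln(m_1/m_r)$ and $\epsilon=m_{r+1}/m_1$. We have shown that, as $(\Delta,\epsilon)\to0$, one cycle maps these to
$$\Delta'=(p\theta_r+o(1))\,\Delta,\qquad\epsilon'\le C\epsilon^p .$$
Under the assumptions of part 1, both contract in a small neighborhood of zero; when $r=d$, $\epsilon$ is identically zero. The eigenvectors do not change, which identifies the limit. If $p\theta_r>1$, any nonzero $\Delta$ grows geometrically while the trajectory stays in such a neighborhood. This proves part 2. ∎

## D Convergence below the middle layer

We prove theorem 3. Let $d\ge20$, and let $\Gamma=m_1/m_d$ be the condition number. For every $i$, lemma 3, eq. 8 and lemma 2 give
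$$C^{-1}\mathbb E[g_d]\le a_i\le\Gamma\,\mathbb E[z_ig_d]\le7\Gamma\,\mathbb E[g_d].$$
One cycle therefore maps $\Gamma$ to at most $(C\Gamma)^p$. Since $p<1$, every trajectory eventually satisfies $\Gamma\le\Gamma_p:=2C^{p/(1-p)}$.

In that region, take any $i<j$. Eq. 9 and (F1) give $X_t\le\delta\Gamma_p^2/\sum_{l\ne j}z_l$. The argument for eq. 11 then gives
$$|\mathbb E[z_ig_j]-a_j|\le C\Gamma_p^2\,\delta\,a_j/d .$$
Since $1\le\rho\le\mu$, for $d$ large in terms of $p$ we obtain
$$|\ln(a_i/a_j)|\le(1+C\Gamma_p^2/d)\ln\mu .$$
Each further cycle multiplies $\ln\Gamma$ by at most $p(1+C\Gamma_p^2/d)$. This factor is smaller than one for $d\ge d_0(p)$. ∎
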